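\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sG}{\mathscr{G}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}
\title[The optimal sampling threshold in total variation]{Total variation approximation of linear sampled-data systems with small noise: the optimal threshold $\eps^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dhama and Pahlajani approximated a linear feedback system, sampled with period $\delta$ and driven by white noise of size $\eps$, by a diffusion with an effective drift proportional to $\delta$. We determine how far this approximation can be strengthened from closeness of paths to closeness of laws in total variation. We work on a finite time interval with exact state measurements, let $\eps,\delta\searrow0$, and assume that the effective drift is not identically zero. With periodic sampling, the distance vanishes exactly when $\delta\ll\eps$. With sampling times independent of the noise, it tends to one if $\delta\gg\eps^{4/5}$. Our main result allows all causal, possibly randomized, sampling rules. The least distance then vanishes exactly when $\delta\ll\eps^{3/4}$, and we compute its limit explicitly when $\delta/\eps^{3/4}$ converges. The lower bound comes from a single test built on a reflected process. For $\delta=O(\eps^{3/4})$, it is attained by a randomized event-triggered rule which monitors the state between updates and whose gaps, after the first, are $(1+o(1))\delta$ with high probability.
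\end{abstract}
\maketitle

\section{Introduction}

A digital controller holds its output constant between updates. The input it applies therefore differs from that of the ideal continuous feedback by a sawtooth, whose height is proportional to the sampling period $\delta$. When the plant is also driven by noise of size $\eps$, it is natural to replace the sawtooth by its average and to model the loop by an ordinary stochastic differential equation ({\sc sde}). Dhama and Pahlajani \cite{DP1} justified this for linear systems. They identified the effective drift, distinguished three regimes according to whether $\delta/\eps$ tends to zero, to a positive constant or to infinity, and estimated the expected maximal error.

Such estimates say that two trajectories are close. They do not say that the effective {\sc sde} gives the right probabilities to all events, or that likelihood methods based on it remain valid for the sampled system. These properties require the two laws to be close in \textit{total variation}. Equivalently, there must be a coupling under which the trajectories are \textit{identical} with high probability.

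In the present work, we find the limit of what can be achieved in this sense, for linear systems with exact measurements on a finite horizon. For periodic sampling, the improvement is possible only in the first regime of \cite{DP1}. The obstruction is the sawtooth, and a controller which may choose its sampling times can try to hide it. We show that it can do so if and only if $\delta\ll\eps^{3/4}$, which reaches well into the third regime. At the critical scale $\delta\sim\kappa\eps^{3/4}$, our upper and lower bounds agree, constants included. Feedback from the state to the sampling times is essential here, since every schedule independent of the noise is detected once $\delta\gg\eps^{4/5}$.

The exponent can be guessed as follows. The height of the sawtooth is proportional to the \textit{age} of the latest sample. An observer of the trajectory can at best be left believing that the age is uniform on $[0,\delta]$, with variance $\delta^2/12$. The observer's estimate of the age then diffuses with a coefficient of order $\delta^2/\eps$. By sampling, the controller can lower this estimate at once, but by waiting it can raise the estimate only at unit speed. Fluctuations of order $(\delta^2/\eps)^2$ remain, and they become visible when they reach the noise level $\eps$.

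The results of \cite{DP1} have been extended to nonlinear systems with state-dependent noise \cite{DP2}, to estimates uniform in time \cite{DS}, and to renewal sampling independent of the noise \cite{IK}. These papers bound moments of the difference between trajectories for a prescribed sampling scheme. To our knowledge, neither the total variation distance nor a lower bound over all sampling rules has been obtained for this approximation. Event-triggered sampling is usually studied as a means of obtaining stability or performance with few updates; see \cite{AB,HDT}.

We borrow several ideas from other fields. A drift is invisible when its conditional mean given the observations vanishes. This principle underlies inconspicuous insider trading \cite{Back} and the constructions of \cite{RSW}. In covert communication, a transmitter that knows part of the disturbance can use it to hide its signal \cite{LWKW}. Our sampling rule acts on a quantile of the observer's posterior distribution, as posterior matching does \cite{SF}, and our test is built on the reflected process of Page's cumulative sum procedure \cite{Page}. What is particular to our problem is that the hidden drift must be a sawtooth. It cannot be concealed exactly, and the task is to find the least that must be revealed.

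Section \ref{S:results} formulates the problem and states the results. Section \ref{S:prelim} collects basic estimates and treats sampling without feedback. The two halves of the main theorem are proved in Sections \ref{S:lower} and \ref{S:upper}. An example and concluding remarks follow in Sections \ref{S:example} and \ref{S:concl}.

\section{Problem Statement and Results}\label{S:results}

Fix $T>0$, $x_0\in\BR^n$ and matrices $A\in\BR^{n\times n}$, $B\in\BR^{n\times d}$, $K\in\BR^{d\times n}$. Set
\[
F\triangleq BK,\qquad x(t)\triangleq e^{t(A-F)}x_0,\qquad g(t)\triangleq F\dot x(t).
\]
\textit{We assume throughout that $g$ is not identically zero.} Being analytic, $g$ then has finitely many zeros in $[0,T]$. Neither invertibility of $A$ nor stability of $A-F$ is needed.

Let $W$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The filtration may be larger than that of $W$. A \textit{sampling rule} is a sequence of stopping times $0=\tau_0<\tau_1<\cdots$ tending to infinity. We identify it with $\pi(t)\triangleq\max\{\tau_k:\tau_k\le t\}$, and call the differences $\tau_{k+1}-\tau_k$ its \textit{gaps}. A rule may thus monitor the state continuously and use extra randomness. Periodic sampling is $\pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor$. The state solves
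\begin{equation}\label{E:X}
dX_t=[AX_t-FX_{\pi(t)}]\,dt+\eps\,dW_t,\qquad X_0=x_0 .
\end{equation}
For $\pi=\pi_\delta$, this is the model of \cite{DP1} without measurement noise. We compare $X$ with the \textit{effective diffusion}
\begin{equation}\label{E:S}
dS_t=\Big[(A-F)S_t+\frac\delta2\,g(t)\Big]dt+\eps\,dW_t,\qquad S_0=x_0 .
\end{equation}
This is the process $x+\eps Z$ of \cite{DP1}, with their constant $\cc$ set equal to $\delta/\eps$. Its mean is their third-regime approximation $x+\delta U$. The quantity of interest is
\[
D^{\eps,\delta}(\pi)\triangleq\sup_{\mathcal B}\big|\BP(X\in\mathcal B)-\BP(S\in\mathcal B)\big|,
\]
where $\mathcal B$ ranges over the Borel subsets of $C([0,T];\BR^n)$. With $\Phi$ the standard normal distribution function, let
\[
\Psi(s)\triangleq2\Phi(s/2)-1,\qquad \Psi(\infty)\triangleq1 .
\]
Thus $\Psi(s)$ is the total variation distance between $N(0,1)$ and $N(s,1)$. All limits are taken as $\eps\searrow0$, possibly along a sequence, with $\delta=\delta_\eps\to0$. Rules may depend on $\eps$.

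We start with sampling that uses no feedback.

\begin{thm}\label{T:open}
\textup{(i)} If $\delta/\eps\to\cc\in[0,\infty]$, then
\[
D^{\eps,\delta}(\pi_\delta)\to\Psi\bigg(\cc\Big(\frac1{12}\int_0^T|g|^2dt\Big)^{1/2}\bigg).
\]
\textup{(ii)} If $\delta/\eps^{4/5}\to\infty$ and the sampling times of $\pi$ are independent of $W$, then $D^{\eps,\delta}(\pi)\to1$.
\end{thm}

Our main result identifies the best that any rule can do.

\begin{thm}\label{T:main}
Suppose that $\delta/\eps^{3/4}\to\kappa\in[0,\infty]$, and let
\[
\Sigma\triangleq\frac{\kappa^4}{288}\Big(\int_0^T|g|^6dt\Big)^{1/2}.
\]
Then, with the infimum taken over all sampling rules,
\[
\lim_{\eps\searrow0}\ \inf_\pi D^{\eps,\delta}(\pi)=\Psi(\Sigma).
\]
If $\kappa<\infty$, the limit is attained by explicit randomized event-triggered rules. Their gaps never exceed $2\delta$. With probability tending to one, all gaps completed by time $T$, except the first, equal $\delta(1+O(\delta^{1/7}))$.
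\end{thm}

\begin{rmk}
Let $\eps\ll\delta\ll\eps^{3/4}$. Periodic sampling then gives a law which is asymptotically singular to that of $S$. A rule with asymptotically the same gaps gives a law which is asymptotically equal to it.
\end{rmk}

The threshold can also be read as a count of control updates, with the parameter $\delta$ in \eqref{E:S} left free.

\begin{cor}\label{C:budget}
Let $N_\eps$ be positive integers. There exist $\delta_\eps\to0$ and rules taking at most $N_\eps$ samples in $[0,T]$ with $D^{\eps,\delta}(\pi)\to0$ if and only if $N_\eps\,\eps^{3/4}\to\infty$.
\end{cor}

Below, $c$ and $C$ denote positive constants which do not depend on $\eps$ or on the rule. We write ``w.h.p.'' for ``with probability tending to one.'' A variable is $o_P(1)$ \textit{on} an event $E$ if its product with $1_E$ tends to zero in probability. Integrals without limits are over $[0,T]$.

\section{Basic Estimates and Sampling without Feedback}\label{S:prelim}

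We first remove the linear dynamics. Set
\begin{equation}\label{E:Y}
Y_t\triangleq\frac1\eps\Big(X_t-x_0-\int_0^t\Big[(A-F)X_s+\frac\delta2g(s)\Big]ds\Big).
\end{equation}
The map $X\mapsto Y$ is a non-anticipative homeomorphism of path spaces, and it takes $S$ to $W$. Hence $D^{\eps,\delta}(\pi)$ is the distance between the law of $Y$ and Wiener measure. Let $a_t\triangleq t-\pi(t)$ be the age of the latest sample, and let $\alpha_t\triangleq a_t-\delta/2$. Then
\begin{equation}\label{E:theta}
dY_t=\theta_t\,dt+dW_t,\qquad
\theta_t\triangleq\frac{F(X_t-X_{\pi(t)})-\frac\delta2g(t)}\eps=\frac{\alpha_t}\eps\,g(t)+r_t,
\end{equation}
where the last equality defines $r$.

A continuous local martingale $N$ with $N_0=0$ is a time-changed Brownian motion, $N_t=\beta_{\langle N\rangle_t}$ \cite[Section 3.4]{KS}. We use two consequences.
\begin{enumerate}
\item[(M1)] If $\langle N\rangle_T=s^2+o_P(1)$ on $E$, then $N_T=\beta_{s^2}+o_P(1)$ on $E$.
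\item[(M2)] Suppose that $d\langle N\rangle\le\sigma^2dt$ with $\sigma$ deterministic, and that $\mu\to0$. By L\'evy's modulus of continuity, w.h.p.
\[
|N_t-N_s|\le\sigma\log(1/\mu)\sqrt{t-s+\mu^2}\qquad\text{for all }0\le s\le t\le T.
\]
\end{enumerate}
Let $\ell\triangleq\log(1/\eps)$, and let $\cH$ be the set of continuous paths $y$ with $y_0=0$ and $|y_t-y_s|\le\ell\sqrt{t-s+\eps^2}$ for all $0\le s\le t\le T$. Again by L\'evy's modulus, $W\in\cH$ w.h.p. Put
\[
E\triangleq\{W\in\cH,\ Y\in\cH\}.
\]

\begin{lem}\label{L:girs}
Let $P$ and $Q$ be the laws of $(Y,\zeta)$ in two models, $dY=\theta\,dt+dW$ and $dY=\theta'dt+dW$, with $Y_0=0$. Here $\zeta$ is independent of $W$ and has the same law in both models, and $\theta,\theta'$ are non-anticipative functionals of $Y$ which may depend on $\zeta$. Suppose that, for each $\eps$, $\theta'$ is bounded and $\int|\theta|^2dt<\infty$ $P$-a.s. If $\int|\theta-\theta'|^2dt\to s^2\in[0,\infty]$ in $P$-probability, then the total variation distance between $P$ and $Q$ tends to $\Psi(s)$.
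\end{lem}

\begin{proof}
Apply the likelihood formula \cite[Section 7.2]{LS} conditionally on $\zeta$. It gives $P\ll Q$ and $dP/dQ=\exp(N_T+\frac12\langle N\rangle_T)$ $P$-a.s., where $N\triangleq\int_0^\cdot(\theta-\theta')\cdot dW$. The distance is therefore $\BE_P(1-e^{-N_T-\langle N\rangle_T/2})^+$. For $s<\infty$, (M1) shows that it tends to $\BE(1-e^{-\beta_{s^2}-s^2/2})^+=\Psi(s)$. For $s=\infty$, use $\beta_u/u\to0$ as $u\to\infty$.
\end{proof}

\begin{lem}\label{L:rem}
Suppose either that $Y\in\cH$, or that $W\in\cH$ and all gaps are at most $2\delta$. Then, for $0\le t-u\le t\le T$,
\begin{equation}\label{E:incr}
|F(X_t-X_{t-u})-u\,g(t)|\le Cu(u+\delta+\eps\ell)+C\eps\ell\sqrt{u+\eps^2}.
\end{equation}
In particular,
\begin{equation}\label{E:r}
|r_t|\le C\eps^{-1}a_t(a_t+\delta+\eps\ell)+C\ell\sqrt{a_t+\eps^2}.
\end{equation}
\end{lem}

\begin{proof}
In the first case, use
\[
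d(X-x)=[(A-F)(X-x)+\tfrac\delta2g]\,dt+\eps\,dY .
\]
In the second case, Gronwall's inequality gives $|X|\le C$, and so $|X_t-X_{\pi(t)}|\le C(\delta+\eps\ell)$. We then use
\[
d(X-x)=[(A-F)(X-x)+F(X_t-X_{\pi(t)})]\,dt+\eps\,dW .
\]
In both cases, Gronwall's inequality shows that $X-x$, and hence the displayed drift, is $O(\delta+\eps\ell)$. Integrating over $[t-u,t]$ and using $F(x(t)-x(t-u))=u\,g(t)+O(u^2)$, we obtain \eqref{E:incr}. Taking $u=a_t$ gives \eqref{E:r}.
\end{proof}

The next lemma says that a rule which leaves a long gap is exposed by the modulus of continuity alone. We note first that, since $\int_0^t\theta\,ds=Y_t-W_t$, integration by parts gives
\begin{equation}\label{E:smooth}
\Big|\int_s^t\varphi\cdot\theta\,du\Big|\le C\ell\,\|\varphi\|_{C^1}\qquad\text{on }E,\text{ for }\varphi\in C^1([0,T];\BR^n).
\end{equation}

\begin{lem}\label{L:gaps}
Fix a compact set $\cK\subset\{t\in(0,T):g(t)\ne0\}$ with nonempty interior. For small $\eps$ and every rule, we have on $E$
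\[
\delta\le4\eps^{3/5},\qquad a_t\le\eps^{3/5},\qquad|r_t|\le C\eps^{1/5}\qquad(t\in\cK).
\]
In particular, $E$ is empty if $\delta>4\eps^{3/5}$.
\end{lem}

\begin{proof}
Let $b\triangleq\eps^{3/5}/2$, and suppose that $a_t>2b$ for some $t\in\cK$. Then $\pi$ is constant on $[t-2b,t]$. By \eqref{E:incr},
\[
\eps(\theta_{u+b}-\theta_u)=b\,(g(t)+o(1))\qquad\text{uniformly in }u\in[t-2b,t-b].
\]
Integrating in $u$ and using $Y,W\in\cH$, we get $cb^2\le4\eps\ell\sqrt{b+\eps^2}$. This says that $\eps^{6/5}\le C\ell\eps^{13/10}$, which is false for small $\eps$.

Next suppose that $\delta>4\eps^{3/5}$. On $\cK$, we then have $\alpha\le-\delta/4$ and, by \eqref{E:r}, $\eps|r|=o(\delta)$. Hence $g\cdot\theta\le-c\delta/\eps$ on an interval of fixed length, which contradicts \eqref{E:smooth}. The bound on $r$ now follows from \eqref{E:r}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:open}]
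(i) For periodic sampling, $\int|g|^2\alpha^2dt=(1+o(1))\frac{\delta^2}{12}\int|g|^2dt$. By \eqref{E:r}, w.h.p. $\sup|r|=o(1+\delta/\eps)$. Hence $\int|\theta|^2dt\to\frac{\cc^2}{12}\int|g|^2dt$ in probability, and Lemma \ref{L:girs} applies with $\theta'=0$.

(ii) Let $\cK$ be an interval as in Lemma \ref{L:gaps}. Place in it $3k$ consecutive intervals $I_i$ of length $\delta/10$, where $c/\delta\le k\le C/\delta$. Consider one of the $k$ successive triples. If no sample falls in its first two intervals, the averages of $\alpha$ over these two differ by $\delta/10$. Otherwise $\alpha\le-\delta/5$ on the third. So each triple contains an interval with $|\int_{I_i}\alpha\,dt|\ge\delta^2/200$.

Let $e_i$ be the function $1_{I_i}\,g/|g|^2$ normalized in $L^2$, and let $\xi(y)\triangleq(\int e_i\cdot dy)_{i\le3k}$. By Bessel's inequality and Lemma \ref{L:gaps},
\[
\xi(Y)=\xi(W)+\lambda+o(1)\quad\text{on }E,\qquad\lambda_i\triangleq\eps^{-1}\int\alpha\,e_i\cdot g\,dt .
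\]
The preceding paragraph gives $|\lambda|^2\ge c\delta^2/\eps^2$, so $|\lambda|^2/\sqrt k\ge c\delta^{5/2}/\eps^2\to\infty$.

Given the sampling times, $\xi(W)$ is standard Gaussian and $\lambda$ is fixed. By the Gaussian Poincar\'e inequality, both $|\xi(W)|-\sqrt{3k}$ and $|\xi(W)+\lambda|-\sqrt{3k+|\lambda|^2}$ are bounded in probability. The difference of the two square roots tends to infinity. Hence, if $\rho\to\infty$ slowly enough, the set $\cH\cap\{|\xi|\le\sqrt{3k}+\rho\}$ contains $W$ w.h.p. and excludes $Y$ w.h.p.
\end{proof}

We close this section with a lemma on reflected processes, which is used in both halves of Theorem \ref{T:main}. Given a nonnegative $m\in C^1[0,T]$ and a continuous path $M$ with $M_0=0$, define the Skorokhod reflection
\begin{equation}\label{E:R}
R_t\triangleq m(t)-t-M_t+L_t,\qquad L_t\triangleq\max_{s\le t}\,(s+M_s-m(s))^+ .
\end{equation}
Then $R\ge0$, and $L$ increases only when $R=0$. If $M$ is a semimartingale with $d\langle M\rangle=2\tilde m_t\,dt$, It\^o's formula gives
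\begin{equation}\label{E:ito}
d\Big(\frac{R^{k+1}}{k+1}\Big)=\big(k\tilde mR^{k-1}-R^k+m'R^k\big)dt-R^k\,dM,\qquad k=1,2.
\end{equation}

\begin{lem}\label{L:refl}
Let $\mu\to0$ and $\ell_\mu\triangleq\log(1/\mu)$. Suppose that $M$ is a martingale and that $m+|m'|+\tilde m\le C\mu$. Then w.h.p., for $k=1,2$ and all $0\le s\le t\le T$,
\begin{equation}\label{E:refl}
R_t\le C\mu\ell_\mu^2,\qquad
\Big|\int_s^t(R^k-k\tilde mR^{k-1})\,du\Big|\le C\mu^k\ell_\mu^6\sqrt{\mu(t-s+\mu)} .
\end{equation}
On any path for which \eqref{E:refl} holds and $\sup|\tilde m-m|=o(\mu)$, we have, for each fixed $w\in C^1[0,T]$,
\begin{equation}\label{E:erg}
\int wR^2dt=2\int wm^2dt+o(\mu^2),\qquad\int w(m-R)^2dt=\int wm^2dt+o(\mu^2).
\end{equation}
\end{lem}

\begin{proof}
By (M2) and \eqref{E:R}, w.h.p.
\[
R_t\le C\mu+\sup_{u\ge0}\big(C\ell_\mu\sqrt{\mu(u+\mu^2)}-u\big)\le C\mu\ell_\mu^2 .
\]
Apply (M2) also to $\int_0^\cdot(R\wedge C\mu\ell_\mu^2)^kdM$, and integrate \eqref{E:ito} over $[s,t]$. This gives the second bound in \eqref{E:refl}.

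For $k=1$, that bound yields $\int R\,dt\le C\mu$. Integration by parts against the weights $wm$ and $w$ yields $\int wm(R-\tilde m)\,dt=o(\mu^2)$ and $\int w(R^2-2\tilde mR)\,dt=o(\mu^2)$. Replacing $\tilde m$ by $m$ costs $o(\mu^2)$, and \eqref{E:erg} follows.
\end{proof}

\section{Analysis of Arbitrary Sampling Rules: The Lower Bound}\label{S:lower}

The aim of this section is the following proposition. We define a test, show in Lemmas \ref{L:energy} and \ref{L:shift} that every rule shifts it by at least a fixed amount, and then give the proof.

\begin{pro}\label{P:lower}
If $\delta/\eps^{3/4}\to\kappa\in(0,\infty]$, then $\liminf D^{\eps,\delta}(\pi)\ge\Psi(\Sigma)$ for every family of sampling rules.
\end{pro}

Fix $\kappa'\in(0,\kappa)$ and a nonzero smooth function $\chi:[0,T]\to[0,1]$ whose support $\cK$ is as in Lemma \ref{L:gaps}. Set
\[
v\triangleq\frac{\kappa'^2\sqrt\eps}{12},\qquad m(t)\triangleq\frac{v^2|g(t)|^2}2,\qquad w\triangleq\chi|g|^2,\qquad
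s_j^2\triangleq\Big(\frac{\kappa'^4}{288}\Big)^2\int\chi^j|g|^6dt\quad(j=1,2).
\]
Then $\delta^2/(12\eps)\ge v$ for small $\eps$. Also $\int wm^2dt=\eps^2s_1^2$ and $0<s_2\le s_1$.

For a continuous path $y$, define $R$ by \eqref{E:R} with $M=v\int_0^\cdot g\cdot dy$, the integral being taken by parts. For $y=W$ and for $y=Y$, we have $\tilde m=m$. Our statistic is
\[
\Gamma(y)\triangleq\frac1\eps\int\chi\,(m-R)\,g\cdot dy .
\]
Formula \eqref{E:ito} with $k=1$, followed by integration by parts, expresses $\Gamma$ through ordinary integrals. It is therefore one and the same Borel function of the path under both laws.

Let $\cA$ be the set of $y\in\cH$ for which \eqref{E:refl} holds with $\mu=\eps$ and $\tilde m=m$. By Lemma \ref{L:refl}, $W\in\cA$ w.h.p. By \eqref{E:erg},
\begin{equation}\label{E:qv}
\eps^{-2}\int\chi^2|g|^2(m-R)^2dt=s_2^2+o(1)\qquad\text{uniformly on }\cA .
\end{equation}
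From now on, $R$ is computed from $Y$, and we work on the event
\[
E'\triangleq\{W\in\cH,\ Y\in\cA\}\subset E .
\]
By Lemma \ref{L:gaps} and \eqref{E:refl}, we have on $E'$
\begin{equation}\label{E:sizes}
\delta+a+|\alpha|\le C\eps^{3/5},\qquad|r|\le C\eps^{1/5},\qquad R\le C\eps\ell^2\qquad\text{at all times in }\cK .
\end{equation}
The proof rests on one property of the age: it grows at unit speed, and it jumps only down to zero. In particular, its total variation on $[0,T]$ is at most $2T$.

\begin{lem}\label{L:energy}
On $E'$, we have $\displaystyle\frac v\eps\int\chi|g|^4\alpha^2R\,dt\ge2\eps^2s_1^2-o(\eps^2)$.
\end{lem}

\begin{proof}
We first replace $R$ by $m$. The function $f\triangleq\chi|g|^4\alpha^2$ is nonnegative and, by \eqref{E:sizes}, has total variation at most $C\eps^{3/5}$. Divide $[0,T]$ into intervals $I$ with lengths between $\eps^{19/20}$ and $2\eps^{19/20}$. By \eqref{E:refl}, $\int_I(R-m)\,dt=o(\eps|I|)$ uniformly in $I$. If $\inf_If>0$, then $I\subset\cK$, where $m\ge c\eps$. Therefore
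\begin{equation}\label{E:avg}
\int fR\,dt\ge(1-o(1))\sum_I\inf_If\int_Im\,dt\ge(1-o(1))\int fm\,dt-C\eps^{1+\frac{19}{20}+\frac35}.
\end{equation}
The last term is $o(\eps^{5/2})$.

Next, let $H(a)\triangleq a(a-\delta)^2/3$. Expanding both sides verifies the identity
\begin{equation}\label{E:poly}
\alpha^2=\frac{\delta^2}{12}+\frac\delta3\,\alpha+H'(a).
\end{equation}
Put $\varphi\triangleq\chi|g|^4m$, so that $fm=\varphi\alpha^2$ and $\|\varphi\|_{C^1}\le C\eps$. Since $H\ge0$ on $[0,\infty)$ and $H(0)=0$, all jumps of $H(a_t)$ are downward. Hence
\[
\int\varphi H'(a_t)\,dt\ge\int\varphi\,dH(a_t)=-\int\varphi'H(a_t)\,dt\ge-C\eps^{1+\frac95}.
\]
For the linear term, \eqref{E:theta} and \eqref{E:smooth} give
\[
\delta\int\varphi\alpha\,dt=\delta\eps\int wm\,g\cdot(\theta-r)\,dt=O(\eps^{2+\frac35}\ell).
\]
Both errors are $o(\eps^{5/2})$. Thus
\[
\int fm\,dt\ge\frac{\delta^2}{12}\int\varphi\,dt-o(\eps^{5/2})\ge\eps v\int\varphi\,dt-o(\eps^{5/2}).
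\]
Insert this in \eqref{E:avg} and multiply by $v/\eps=O(\eps^{-1/2})$. The claim follows because $v^2\varphi=2wm^2$.
\end{proof}

\begin{lem}\label{L:shift}
On $E'$, we have $\displaystyle\frac1\eps\int\chi(m-R)\,g\cdot\theta\,dt\ge s_1^2-o_P(1)$.
\end{lem}

\begin{proof}
By \eqref{E:theta} and \eqref{E:sizes}, the left side equals $\eps^{-2}\int w\alpha(m-R)\,dt+O(\ell^2\eps^{1/5})$. Formula \eqref{E:ito} with $k=1$ reads
\[
(m-R)\,dt=d\Big(\frac{R^2}2\Big)+\frac v\eps|g|^2\alpha R\,dt+\big(v\,g\cdot r-m'\big)R\,dt+vR\,g\cdot dW .
\]
We multiply by $w\alpha$ and integrate the four terms in turn.

For the first term, note that $w$ vanishes at $0$ and $T$, and that $d(w\alpha)\le(w+w'\alpha)\,dt$ as measures. Integration by parts, \eqref{E:erg} and \eqref{E:sizes} give
\[
\int w\alpha\,d\Big(\frac{R^2}2\Big)\ge-\frac12\int(w+w'\alpha)R^2dt=-\eps^2s_1^2+o(\eps^2).
\]
The second term contributes at least $2\eps^2s_1^2-o(\eps^2)$, by Lemma \ref{L:energy}. The third contributes $O(\eps^{23/10}\ell^2)$, by \eqref{E:sizes}. The fourth is a stochastic integral whose quadratic variation on $E'$ is $O(\eps^{21/5}\ell^4)$. By (M1), it is $\eps^2o_P(1)$ on $E'$. Adding the four contributions proves the lemma.
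\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lower}]
Let $\mathcal B\triangleq\cA\cap\{\Gamma\le s_1^2/2\}$. By \eqref{E:qv} and (M1), $\Gamma(W)$ converges in distribution to $N(0,s_2^2)$. Hence $\BP(W\in\mathcal B)\to\Phi(s_1^2/(2s_2))$.

For the sampled system, let $N\triangleq\eps^{-1}\int_0^\cdot\chi(m-R)\,g\cdot dW$. On $E'$, Lemma \ref{L:shift} gives $\Gamma(Y)\ge N_T+s_1^2-o_P(1)$, while \eqref{E:qv} and (M1) give $N_T=\beta_{s_2^2}+o_P(1)$. The event $\{Y\in\mathcal B\}$ is contained in $E'\cup\{W\notin\cH\}$. Therefore
\[
\limsup\BP(Y\in\mathcal B)\le\Phi\big(-s_1^2/(2s_2)\big).
\]
It follows that $\liminf D^{\eps,\delta}(\pi)\ge\Psi(s_1^2/s_2)\ge\Psi(s_1)$. Finally, let $\chi\uparrow1$ almost everywhere and $\kappa'\uparrow\kappa$, so that $s_1\to\Sigma$.
\end{proof}

\section{Construction of an Optimal Sampling Rule}\label{S:upper}

We now show that the lower bound is attained.

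\begin{pro}\label{P:upper}
If $\delta/\eps^{3/4}\to\kappa<\infty$, there are rules with the gap properties stated in Theorem \ref{T:main} for which $D^{\eps,\delta}(\pi)\to\Psi(\Sigma)$.
\end{pro}

The rule keeps the observer's estimate of the age below a barrier, by sampling in those scenarios in which the age is largest. We define and analyze it in an auxiliary model where $r=0$, and return to \eqref{E:X} at the end. In this section,
\[
\mu\triangleq\frac{\delta^4}{\eps^2},\quad m(t)\triangleq\frac{\mu|g(t)|^2}{288},\quad\gamma\triangleq\delta^{1/7},\quad J\triangleq\lceil\delta^{-4}\rceil,\quad h\triangleq\frac\delta J,\quad t_j\triangleq jh .
\]
Since $\eps<1$ and $\delta\le C\eps^{3/4}$, we have $\delta^4\le\mu\le C\delta^{4/3}$ and $h\le\delta\mu$.

Let $\zeta=(\zeta_0,\zeta_1,\dots)$ be independent uniform variables on $(0,1)$, independent of $W$. The \textit{auxiliary model} is
\begin{equation}\label{E:aux}
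dY_t=\eps^{-1}(a_t-\delta/2)\,g(t)\,dt+dW_t,\qquad a_t\triangleq t-p(t).
\end{equation}
Here $p(t)\in h\BZ$ is the time of the latest sample, and is constant on each $[t_j,t_{j+1})$. We use $\zeta_0$ to draw a fictitious initial value $p(0)$ uniformly from $\{t_i:-J<i\le0\}$. Let $\sG_t$ be the filtration of $Y$. Let $\nu_t$ be the conditional law of $a_t$ given $\sG_t$, and let $\hat a_t$ be its mean.

At time $t_j$, $j\ge1$, let $q_j\in[0,1]$ be the smallest number with the following property. If the uppermost mass $q_j$ of $\nu_{t_j-}$ is moved to $0$, splitting an atom if necessary, then the resulting law
\begin{enumerate}
\item[(a)] has mean at most $\delta/2+m(t_j)$, and
\item[(b)] gives no mass to $[2\delta,\infty)$.
\end{enumerate}
Writing $a=a_{t_j-}$, we take a sample, that is, we set $p(t_j)=t_j$, exactly when
\begin{equation}\label{E:rule}
\nu_{t_j-}((a,\infty))+\zeta_j\,\nu_{t_j-}(\{a\})<q_j\qquad\text{or}\qquad a\ge2\delta .
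\end{equation}
Then $\nu_{t_j}$ is precisely the law obtained by moving the mass. For $t\in[t_j,t_{j+1})$, Bayes' formula gives
\begin{equation}\label{E:bayes}
\BP(p(t)=s\,|\,\sG_t)\propto\BP(p(t_j)=s\,|\,\sG_{t_j})\exp\Big(\int_{t_j}^t\theta^s\cdot dY-\frac12\int_{t_j}^t|\theta^s|^2du\Big),
\end{equation}
where $\theta^s_u\triangleq\eps^{-1}(u-s-\delta/2)g(u)$. These integrands are smooth and deterministic. So \eqref{E:rule} and \eqref{E:bayes} define $p$ recursively as a non-anticipative functional of an arbitrary continuous path $Y$ and of $\zeta$. By construction, $a_t<2\delta$ always.

By the innovation theorem \cite[Section 7.4]{LS},
\begin{equation}\label{E:innov}
dY_t=\hat\theta_t\,dt+d\widehat W_t,\qquad\hat\theta_t\triangleq\eps^{-1}(\hat a_t-\delta/2)\,g(t),
\end{equation}
where $\widehat W$ is a $\sG_t$-Brownian motion. Applying It\^o's formula to \eqref{E:bayes}, we obtain between grid times, for any function $f$,
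\[
d\,\BE[f(p(t))\,|\,\sG_t]=\eps^{-1}\operatorname{Cov}(f(p(t)),a_t\,|\,\sG_t)\,g\cdot d\widehat W_t .
\]
In particular,
\begin{equation}\label{E:ahat}
\hat a_t=\frac{\delta-h}2+t+M_t-\Lambda_t,\qquad M_t\triangleq\frac1\eps\int_0^t\operatorname{Var}(\nu_u)\,g\cdot d\widehat W_u,
\end{equation}
where $\Lambda$ accumulates the decreases $\Delta\Lambda_j$ of the mean at the times $t_j$. We have $d\langle M\rangle=2\tilde m\,dt$ with
\begin{equation}\label{E:mt}
\tilde m_t=\frac{\operatorname{Var}(\nu_t)^2|g(t)|^2}{2\eps^2}\le C\mu .
\end{equation}
For $s\in h\BZ$ and $t\ge s^+$, let $Q^s_t\triangleq\BP(p(t)>s\,|\,\sG_t)=\nu_t([0,t-s))$. This process is the sum of its initial value, its jumps at grid times, and a continuous martingale $M^s$ with $M^s_{s^+}=0$ and $d\langle M^s\rangle\le C\delta^2\eps^{-2}dt$.

Define $R$ and $L$ by \eqref{E:R}. Let $G$ be the event on which \eqref{E:refl} holds, $M$ satisfies (M2) with $\sigma^2=C\mu$, and
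\begin{equation}\label{E:Ms}
|M^s_t|\le\gamma\qquad\text{for all grid points }s\in[-\delta,T]\text{ and all }t\in[s^+,(s+3\delta)\wedge T].
\end{equation}
By the exponential martingale inequality, \eqref{E:Ms} fails with probability at most
\[
Ch^{-1}\exp(-c\gamma^2\eps^2/\delta^3)\le Ch^{-1}\exp(-c\delta^{-1/21}).
\]
Thus $G$ holds w.h.p.

\begin{lem}\label{L:pin}
On $G$, and up to any time $t^*\le T$ such that $\nu_{t_i-}([2\delta,\infty))=0$ for all $t_i\le t^*$, we have for small $\eps$
\begin{equation}\label{E:pin}
\hat a_t-\delta/2=m(t)-R_t+o(\mu),\qquad|\hat a_t-\delta/2|\le\gamma\delta,
\end{equation}
uniformly in $t$, and
\begin{equation}\label{E:flux}
|\Lambda_t-\Lambda_s-(t-s)|\le3\gamma\delta\qquad\text{whenever }0\le t-s\le3\delta .
\end{equation}
\end{lem}

\begin{proof}
Up to time $t^*$, only condition (a) is active. By \eqref{E:ahat} and the minimality of $q_j$,
\[
\Lambda_t=\max_{0\le t_i\le t}\,(t_i+M_{t_i}-m(t_i)-h/2)^+ .
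\]
Over one grid step, $M$ changes by at most $C\ell_\mu\sqrt{\mu(h+\mu^2)}=o(\mu)$, and $h=o(\mu)$. Hence $\Lambda=L+o(\mu)$, which is the first claim in \eqref{E:pin}. The second follows from $\mu\ell_\mu^2=o(\gamma\delta)$. Over a time at most $3\delta$, the increments of $M$ are $O(\ell_\mu\delta^{7/6})=o(\gamma\delta)$. Together with \eqref{E:ahat} and \eqref{E:pin}, this gives \eqref{E:flux}.
\end{proof}

The rule controls only the mean of $\nu_t$. The next lemma shows that this keeps the whole law nearly uniform, over all of the roughly $T/\delta$ periods. Let $b_j$ be the largest point in the support of $\nu_{t_j}$.

\begin{lem}\label{L:unif}
There is a constant $C_0$ such that, on $G$ and for small $\eps$,
\[
|b_j-\delta|\le C_0\gamma\delta\quad(t_j\le T),\qquad\operatorname{Var}(\nu_t)=\delta^2\big(\tfrac1{12}+O(\gamma)\big)\quad(t\le T).
\]
In particular, Lemma \ref{L:pin} applies with $t^*=T$.
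\end{lem}

\begin{proof}
Put $\eta\triangleq C_0\gamma$. The constants $C$ below do not depend on $C_0$, although the required smallness of $\eps$ does. We have $b_0=\delta-h$. Suppose that $|b_i-\delta|\le\eta\delta$ for all $0\le i\le j$. Since $b_i+h<2\delta$, Lemma \ref{L:pin} applies up to time $t_{j+1}\wedge T$.

\textit{Step 1: the rate of sampling.} The mass moved at time $t_i$, $1\le i\le j$, comes from ages in $[b_i,b_{i-1}+h]$. Therefore
\[
|q_i-\Delta\Lambda_i/\delta|\le1.1\,\eta\,\Delta\Lambda_i/\delta .
\]
Set $q_i\triangleq1/J$ for $-J<i\le0$. By \eqref{E:flux}, for $-\delta\le s\le s'\le t_j$ with $s'-s\le2\delta$,
\begin{equation}\label{E:q}
\Big|\sum_{s<t_i\le s'}q_i-\frac{s'-s}\delta\Big|\le1.1\,\eta\,\frac{s'-s}\delta+C\gamma .
\end{equation}
In particular, each of these $q_i$ is at most $C\gamma$.

\textit{Step 2: the shape of $\nu_t$.} Let $t\in[t_j,t_{j+1})$ with $t\le T$. The largest point in the support of $\nu_t$ is $b\triangleq b_j+t-t_j$. Let $s_*\triangleq t-b$, and take a grid point $s\in[s_*,t]$. The event $\{p\le s\}$ has positive conditional probability at time $t$. Lost mass is never restored, so the same was true throughout $[s^+,t]$. Since the oldest mass is moved first, no mass in $\{p>s\}$ was moved at the grid times in $(s^+,t]$. The jump of $Q^s$ at each such time $t_i$ is therefore $q_i$. By \eqref{E:Ms},
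\[
\Big|\nu_t([0,t-s))-\sum_{s<t_i\le t}q_i\Big|\le\gamma .
\]
It remains to bound the top atom $\nu_t(\{b\})=Q_t^{s_*-h}-Q_t^{s_*}$. At time $s_*^+$, this difference equals one of the $q_i$. Afterwards its jumps are nonpositive, and its martingale part changes by at most $3\gamma$. So $\nu_t(\{b\})\le C\gamma$. Combining these facts with \eqref{E:q}, we obtain
\begin{equation}\label{E:shape}
\Big|\nu_t(I)-\frac{|I|}\delta\Big|\le1.1\,\eta\,\frac{|I|}\delta+C\gamma\qquad\text{for every interval }I\subset[0,b].
\end{equation}

\textit{Step 3: a better bound on $b$.} For a law on $[0,b]$, we have
\[
\hat a_t-\frac b2=\int_0^{b/2}\big[\nu_t((b-u,b])-\nu_t([0,u))\big]\,du .
\]
By \eqref{E:shape}, the right side is at most $0.275\,\eta b^2/\delta+C\gamma\delta$ in absolute value. Using \eqref{E:pin}, we conclude that
\begin{equation}\label{E:improve}
|b-\delta|\le0.6\,\eta\delta+C\gamma\delta\le0.7\,\eta\delta,
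\end{equation}
provided that $C_0$ is large.

\textit{Step 4: the next grid time.} Let $t_{j+1}\le T$. By \eqref{E:improve}, $b_{j+1}\le b_j+h\le(1+\eta)\delta$. By \eqref{E:shape} and \eqref{E:improve}, the law $\nu_{t_{j+1}-}$ gives mass at least $\eta/4-C\gamma$ to $[(1-\eta)\delta,\infty)$. If $b_{j+1}<(1-\eta)\delta$, all of this mass is moved, so that
\[
\Delta\Lambda_{j+1}\ge(1-\eta)\,\delta\,(\eta/4-C\gamma).
\]
But \eqref{E:flux} gives $\Delta\Lambda_{j+1}\le3\gamma\delta$. For large $C_0$, this is a contradiction, and the induction is complete.

Finally, \eqref{E:shape} and \eqref{E:improve} show that the distribution function of $\nu_t$ is within $O(\gamma)$ of that of the uniform law on $[0,\delta]$. Both laws are supported in $[0,2\delta]$, so the variance is as stated.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:upper}]
Consider first the auxiliary model. On $G$, Lemma \ref{L:unif} and \eqref{E:mt} give $\tilde m=m\,(1+O(\gamma))$. Hence, by \eqref{E:pin} and \eqref{E:erg},
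\[
\int|\hat\theta|^2dt=\frac1{\eps^2}\Big(\int|g|^2m^2dt+o(\mu^2)\Big)
=\Big(\frac{\delta^4}{\eps^3}\Big)^2\Big(\frac1{288^2}\int|g|^6dt+o(1)\Big)\to\Sigma^2 .
\]
By \eqref{E:innov} and Lemma \ref{L:girs}, the distance between the law of $Y$ and Wiener measure tends to $\Psi(\Sigma)$. Moreover, if a sample is taken at $t_i$, then almost surely $a_{t_i-}\in[b_i,b_{i-1}+h]$. On $G$, all these ages equal $\delta(1+O(\gamma))$.

Now consider the system \eqref{E:X}. Compute $Y$ from $X$ by \eqref{E:Y}, apply the same functional $p$ to $(Y,\zeta)$, and put $\pi\triangleq p^+$. Induction over the grid intervals shows that this defines $X$ and a sampling rule, whose gaps are at most $2\delta$. As functionals of $(Y,\zeta)$, the drifts in \eqref{E:theta} and \eqref{E:aux} differ by
\[
r_t+\eps^{-1}\big(p(t)-\pi(t)\big)g(t).
\]
By the second case of Lemma \ref{L:rem}, $\sup|r|\to0$ in probability. The other term is $O(\delta/\eps)$ and vanishes after time $2\delta$, so its squared $L^2$ norm is $O(\delta^3/\eps^2)=o(1)$. By Lemma \ref{L:girs}, the distance between the laws of $(Y,\zeta)$ in the two models tends to zero. Both conclusions of the previous paragraph therefore carry over. Every gap except the first is one of the ages $a_{t_i-}$ considered there.
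\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Apply Proposition \ref{P:lower} to rules which come within $\eps$ of the infimum, and combine it with Proposition \ref{P:upper}. The lower bound is trivial for $\kappa=0$, and the upper bound is trivial for $\kappa=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:budget}]
If $N_\eps\eps^{3/4}\to\infty$, take $\delta=2T/N_\eps$ and the rule of Proposition \ref{P:upper}, for which $\kappa=0$. This rule takes fewer than $N_\eps$ samples in $[0,T]$ w.h.p. Suppressing any excess samples changes the law of $X$ by $o(1)$.

Conversely, suppose that $D^{\eps,\delta}(\pi)\to0$ while $N_\eps\le C\eps^{-3/4}$ along a sequence. Then $E$ holds w.h.p. Let $\cK$ be an interval as in Lemma \ref{L:gaps}. On $E$, \eqref{E:theta} and \eqref{E:smooth} give $\int_\cK|g|^2\alpha\,dt=O(\eps\ell)$. The samples cut $\cK$ into at most $N_\eps+1$ pieces, so the Cauchy--Schwarz inequality gives $\int_\cK a_t\,dt\ge c/N_\eps$. Hence
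\[
\delta\ge c/N_\eps-C\eps\ell\ge c'\eps^{3/4}
\]
for some $c'>0$. Along a further subsequence, Proposition \ref{P:lower} applies with $\kappa>0$. This contradicts $D^{\eps,\delta}(\pi)\to0$.
\end{proof}

\section{An Example}\label{S:example}

Consider the unstable scalar plant with $A=B=1$, stabilized by the gain $K=2$, and take $x_0=T=1$. Then $g(t)=-2e^{-t}$, and
\[
\int_0^1g^2dt=2(1-e^{-2}),\qquad\int_0^1g^6dt=\frac{32}3(1-e^{-6}).
\]
For periodic sampling with $\delta=\cc\eps$, the limiting distance is approximately $\Psi(0.380\,\cc)$. It equals $1/2$ at $\cc\approx3.55$. For optimal sampling with $\delta=\kappa\eps^{3/4}$, the limiting distance is approximately $\Psi(0.0113\,\kappa^4)$. It equals $1/2$ at $\kappa\approx3.30$. These numbers are evaluations of the limits in Theorems \ref{T:open} and \ref{T:main}, and we make no claim about the speed of convergence.

\section{Conclusions}\label{S:concl}

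For linear systems with exact measurements and a nonzero effective drift, we have determined when the effective diffusion of \cite{DP1} describes the sampled loop in total variation on a finite horizon. Periodic sampling requires $\delta\ll\eps$. Event-triggered sampling extends the range to $\delta\ll\eps^{3/4}$, and no causal choice of sampling times extends it further. At the critical scale, the least possible distance depends on the system only through $\int_0^T|BK\dot x|^6dt$.

The optimal rule uses the model and observes the state between updates. We have not treated noisy measurements, rules which see the state only when they sample, or controllers which may alter the held value as well as its timing. Finding the corresponding thresholds is a natural next step.

\begin{thebibliography}{LWKW}
\bibitem[AB]{AB} K.~J. \AA str\"om and B.~M. Bernhardsson, Comparison of Riemann and Lebesgue sampling for first order stochastic systems, \textit{Proc. 41st IEEE Conference on Decision and Control}, 2002.
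\bibitem[Ba]{Back} K.~Back, Insider trading in continuous time, \textit{Rev. Financ. Stud.} 5 (1992), 387--409.
\bibitem[DP1]{DP1} S.~Dhama and C.~D. Pahlajani, Approximation of linear controlled dynamical systems with small random noise and fast periodic sampling, arXiv:2001.07057.
\bibitem[DP2]{DP2} S.~Dhama and C.~D. Pahlajani, Fluctuation analysis for a class of nonlinear systems with fast periodic sampling and small state-dependent white noise, arXiv:2205.09395.
\bibitem[DS]{DS} S.~S. Dhama and K.~Spiliopoulos, Uniform-in-time bounds for a stochastic hybrid system with fast periodic sampling and small white-noise, arXiv:2404.18242.
\bibitem[HDT]{HDT} W.~P.~M.~H. Heemels, M.~C.~F. Donkers and A.~R. Teel, Periodic event-triggered control for linear systems, \textit{IEEE Trans. Automat. Control} 58 (2013), 847--861.
\bibitem[IK]{IK} S.~R. Iyer and V.~Kumar, Fast random sampling and small noise analysis for stochastic control models, arXiv:2603.16399.
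\bibitem[KS]{KS} I.~Karatzas and S.~E. Shreve, \textit{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem[LWKW]{LWKW} S.-H. Lee, L.~Wang, A.~Khisti and G.~W. Wornell, Covert communication with channel-state information at the transmitter, arXiv:1708.02501.
\bibitem[LS]{LS} R.~S. Liptser and A.~N. Shiryaev, \textit{Statistics of Random Processes I}, 2nd ed., Springer, 2001.
\bibitem[Pa]{Page} E.~S. Page, Continuous inspection schemes, \textit{Biometrika} 41 (1954), 100--115.
\bibitem[RSW]{RSW} M.~R\'asonyi, W.~Schachermayer and R.~Warnung, Hiding a drift, arXiv:0802.1152.
\bibitem[SF]{SF} O.~Shayevitz and M.~Feder, Optimal feedback communication via posterior matching, \textit{IEEE Trans. Inform. Theory} 57 (2011), 1186--1222.
\end{thebibliography}

\end{document}
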